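# Fitting many parametric sets to a random sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the empirical measure of $n$ independent points from a distribution $P$ on a convex body, with density bounded away from zero and infinity. We study the optimal loss

$$W_k(P_n)=\min_{\theta_1,\dots,\theta_k}\int d\big(x,A(\theta_1)\cup\dots\cup A(\theta_k)\big)^r\,P_n(dx)$$

as $k\to\infty$, for regular $p$-parameter classes of sets of codimension $c<p$. Lines, flats and spheres of fixed radius are examples. We prove that $W_k(P_n)/W_k(P)\to1$ in probability for all such $P$ if and only if $k\log k=o(n)$. For smaller samples the optimum is governed by chance alignments. It has order $k^{-r(q-1)/(cq-p)}$, where $q=\lceil n/k\rceil$, provided that $q$ exceeds a constant of the class and that $n/k$ stays away from the integers or is at least $\sqrt{\log k}$. For $\sqrt{\log k}\ll n/k\ll\log k$ we find the exact constant and show that the distribution of the optimal parameters approaches the maximizers of a concave functional.

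*2020 Mathematics Subject Classification.* 60D05, 60C05, 62H30.

*Key words and phrases.* Approximation by sets, loss-function, consistency, $k$-flats, random alignments, second moment method.

## 1. Introduction

Fitting several lines, planes or circles to data is a standard form of clustering. It is justified by theorems saying that the best fit to a sample approaches the best fit to the distribution. For $k$ points this was proved by Pollard (1981). Käärik (2000) considered a sphere of fixed radius, Käärik and Pärna (2003) a general parametric set, and Käärik and Pärna (2004) a union of $k$ such sets. In these works $k$ is fixed.

If $k$ grows with the sample size $n$, both optimal losses tend to zero, and one has to compare their ratio with 1. For points much is known. The loss of the distribution is described by Zador's theorem (see Graf and Luschgy (2000)), and the empirical problem with growing $k$ was treated by Papadimitriou (1981) and Wong (1984). The limit theorems of Hochbaum and Steele (1982) and McGivney and Yukich (1999) show that the order of the $k$-median loss is unchanged even when $k$ is a fixed fraction of $n$. For flats, Canas, Poggio and Rosasco (2012) and Bucarelli et al. (2023) give additive error bounds. These exceed the loss itself when $n$ is of order $k\log k$ or less.

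Unlike a point, a line can be turned so as to pass through observations that are aligned by chance. Such alignments were counted by Silverman and Brown (1978) and Kendall and Kendall (1980), and Werman (2026) studies coverings by all flats spanned by a sample. Our problem depends on whether almost the whole sample can be *partitioned* into alignments. For hypergraphs with independent edges, questions of this kind were answered by Johansson, Kahn and Vu (2008) and Frankston et al. (2021). Alignments are strongly dependent, and those results do not apply.

To state the problem, let $\mathcal A=\{A(\theta):\theta\in T\}$ be a $p$-parameter class of $m$-dimensional sets in $\mathbb R^{m+c}$, and fix $r>0$. For $\theta(k)=(\theta_1,\dots,\theta_k)$ write $A(\theta(k))=\bigcup_jA(\theta_j)$, and put

$$W(A,P)=\int d(x,A)^r\,P(dx),\qquad W_k(P)=\inf_{\theta(k)\in T^k}W\big(A(\theta(k)),P\big).$$

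Let $P_n$ be the empirical measure of independent points $X_1,\dots,X_n$ with law $P$. Throughout, $k=k_n\to\infty$. We ask:

1) how large may $k$ be if $W_k(P_n)/W_k(P)$ is to converge to 1?
2) how do the optimal loss and the optimal parameters behave for larger $k$?

We work under the assumptions A1–A5 of Section 2. They require $P$ to have a density bounded away from zero and infinity on a convex body, and $\mathcal A$ to be a regular translation-invariant class with $p>c$. Flats qualify, and so do spheres with radii in a compact subinterval of $(0,\infty)$.

The answer to the first question is that the ratio tends to 1 for all such $P$ exactly when $k\log k=o(n)$ (Theorem 5.3).

For the second question, Theorem 5.1 gives, with probability tending to one,

$$W_k(P_n)\asymp k^{-r(q-1)/(cq-p)},\qquad q=\lceil n/k\rceil .$$

Here $q$ must exceed a constant of the class, and $n/k$ must stay away from the integers unless $n/k\ge\sqrt{\log k}$. For hyperplanes the condition on $q$ excludes only cases where the loss is zero. For example, $k$ least squares lines in the plane have empirical loss of order $k^{-4}$, $k^{-3}$ and $k^{-8/3}$ when $n/k$ tends to a number in $(2,3)$, $(3,4)$ and $(4,5)$, whereas $W_k(P)\asymp k^{-2}$.

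The steps of this staircase disappear when $n/k\gg\sqrt{\log k}$. If also $n/k\ll\log k$, Theorem 5.2 gives, in probability,

$$W_k(P_n)\sim\frac{c}{er}\Big(\omega_c\,\Gamma(1+c/r)\,e^{\Lambda}\,k^{\,1+(p/c-1)k/n}\Big)^{-r/c}.\tag{1}$$

Here $\omega_c$ is the volume of the unit ball of $\mathbb R^c$, and $\Lambda=\max_\mu\int\log\rho_\mu\,dP$, where $\rho_\mu$ is the mean surface density of a set whose parameter has law $\mu$. In the same range the distribution of the optimal parameters approaches the set of maximizers, which does not depend on $r$. When $n/k$ is of order $\log k$, we obtain the order of the loss but not the constant.

Section 2 contains the assumptions and the deterministic preparations. Section 3 proves lower bounds. The main step is Section 4, where we show that the alignments allowed by these bounds can be chosen disjoint and covering almost all of the sample. The theorems are stated and proved in Section 5.

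## 2. Regular classes of parametric sets

### 2.1. Assumptions

Let $m,c\ge1$, and let $\Omega\subset\mathbb R^{m+c}$ be a convex body. Each $A(\theta)$ is a non-empty closed set and a smooth $m$-dimensional submanifold. Its surface measure is $\sigma_\theta$, and its tube of radius $\delta$ is $A^\delta(\theta)=\{x:d(x,A(\theta))\le\delta\}$. Volume is denoted by $|\cdot|$. The parameter space $(T,\varrho)$ is a metric space with a Borel measure $\tau$.

In the following assumptions, constants and limits are uniform when points, parameters and radii are confined to compact sets.

**A1.** $P$ is concentrated on $\Omega$, and its density $f$ satisfies $0<\inf_\Omega f\le\sup_\Omega f<\infty$.

**A2.** The parameters of the sets meeting a given compact set form a compact set. For some $p>c$ we have $\tau(B(\theta,u))\asymp u^p$ for $u\le1$. Moreover, $|d(x,A(\theta))-d(x,A(\theta'))|\le C\varrho(\theta,\theta')$.

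**A3.** Translations act continuously on $T$, with $A(\theta+y)=A(\theta)+y$, and preserve $\tau$. Every point of $\Omega$ lies on a set $A(\theta)$ that meets the interior of $\Omega$.

**A4.** For $\delta\le u$ we have $|A^\delta(\theta)\cap B(x,u)|\le C\delta^cu^m$. For every continuous compactly supported $g$,

$$\frac1{\omega_c\delta^c}\int_{A^\delta(\theta)}g\,dx\to\int g\,d\sigma_\theta\qquad(\delta\to0).$$

**A5.** For some $\eta\in(0,1]$,

$$|A^\delta(\theta)\cap A^\delta(\theta')\cap\Omega|\le C\delta^c\big(\delta/\varrho(\theta,\theta')\big)^\eta .$$

**Comments.** For flats, $T$ is the affine Grassmannian with its invariant measure, and $p=c(m+1)$. For spheres with radius in $[R_1,R_2]\subset(0,\infty)$ we use Lebesgue measure on the parameters. Then $c=1$, and $p=m+1$ or $m+2$ according as $R_1=R_2$ or not. In both cases A2–A4 are elementary.

To check A5, project the intersection of the tubes onto $A(\theta)$. On the image, the defining equation of $A(\theta')$ holds up to $O(\delta)$. Restricted to $A(\theta)$, this equation is given by an affine map. Its supremum on a unit ball of the flat, or on the sphere, is at least $\varrho/C$, where $\varrho=\varrho(\theta,\theta')$. Hence the image has measure $O(\delta/\varrho)$ for flats and $O(\sqrt{\delta/\varrho})$ for spheres. So A5 holds with $\eta=1$ and $\eta=1/2$, respectively.

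From now on A1–A5 are assumed. Let $T_1$ be the compact set of those $\theta$ for which $A(\theta)$ comes within distance $\operatorname{diam}\Omega$ of $\Omega$. Any other set can be replaced by one that meets $\Omega$ without increasing the loss. We therefore use only parameters from $T_1$, and the optimum is attained. We write

$$s=\frac nk,\qquad \gamma=\frac pc-1,\qquad h=\frac{\gamma\log k}{s},\qquad z=\int_{\mathbb R^c}e^{-|y|^r}dy=\omega_c\Gamma(1+c/r),$$

and, for $q>p/c$,

$$\psi(q)=\frac{q-1}{cq-p}=\frac1c\Big(1+\frac{\gamma}{q-p/c}\Big),\qquad \delta_q=k^{-\psi(q)}.$$

The function $\psi$ decreases, and

$$\delta_q\asymp(ke^h)^{-1/c}\qquad\text{if } s\ge\sqrt{\log k}\ \text{ and }\ |q-s|\le2.\tag{2}$$

Constants $C$ may change from line to line and never depend on $n$, $k$ or $\delta$. "With high probability" (whp) means with probability tending to one.

### 2.2. General properties of the loss-function

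**Lemma 2.1.**

a) *For $\delta\le u\le\operatorname{diam}\Omega$, a ball of radius $u$ is covered by $C(u/\delta)^c$ tubes of radius $\delta$. In particular, $W_k(Q)\le Ck^{-r/c}$ for every probability $Q$ on $\Omega$.*

b) *$W_k(P)\ge C^{-1}k^{-r/c}$.*

c) *Let $\kappa\ge0$ be bounded, nonincreasing and left-continuous, with $z(\kappa):=\int_{\mathbb R^c}\kappa(|y|)\,dy<\infty$. For continuous compactly supported $g$,*

$$\delta^{-c}\int g(x)\,\kappa\big(d(x,A(\theta))/\delta\big)\,dx\to z(\kappa)\int g\,d\sigma_\theta$$

*uniformly on $T_1$, and $\int g\,d\sigma_\theta$ is continuous in $\theta$.*

*Proof.* A piece of any $A(\theta)$ is a Lipschitz graph over an $m$-dimensional ball. Translating it along a grid of mesh $\delta/C$ in the other $c$ directions proves a) for small $u$. A larger ball is covered by boundedly many small ones.

By A4, $k$ tubes of radius $k^{-1/c}/C$ have total probability at most $1/2$, which gives b).

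For c), write $\kappa$ as a mixture of indicators of intervals $[0,v]$, and use A4 and dominated convergence. If $\kappa$ is continuous, the left side is continuous in $\theta$, and hence so is its uniform limit. □

Part c) extends by linearity to differences of such kernels. It holds uniformly over translates of $g$ by vectors from a compact set.

**Lemma 2.2.** *If $l\le k/2$, then $W_{k-l}(P)\le(1+Cl/k)\,W_k(P)$.*

*Proof.* Take $k$ optimal sets, and let $d_1(x)\le\dots\le d_k(x)$ be their distances from $x\in\Omega$. Put $u=d_i(x)/2$ and $t=bui^{-1/c}$, with a small constant $b<1$. Fewer than $i$ of the tubes of radius $t$ meet $B(x,u)$, and they cover a volume at most $Cb^cu^{m+c}$ of it. By convexity, $|B(x,u)\cap\Omega|\ge u^{m+c}/C$. So $d_1>t$ on half of $B(x,u)\cap\Omega$.

It follows that $d_i^{r/2}$ is at most $Ci^{r/(2c)}$ times the Hardy–Littlewood maximal function of $1_\Omega d_1^{r/2}$. The maximal operator is bounded on $L^2$, so A1 gives

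$$\int d_i^r\,dP\le Ci^{r/c}\,W_k(P).$$

Delete $l$ of the sets at random. The $i-1$ sets nearest to $x$ are all deleted with probability at most $(l/k)^{i-1}$. The expected loss is therefore at most $W_k(P)\big(1+C\sum_{i\ge2}(l/k)^{i-1}i^{r/c}\big)$. □

### 2.3. Decomposition of a distribution into tubes

For a probability $\mu$ on $T_1$, let $\sigma_\mu=\int\sigma_\theta\,\mu(d\theta)$, and let $\rho_\mu$ be the density of the absolutely continuous part of $\sigma_\mu$. Define

$$L(\mu)=\int\log\rho_\mu\,dP,\qquad \Lambda=\sup_\mu L(\mu),\qquad \xi_0=\log z+\Lambda+\frac cr .$$

The Donsker–Varadhan formula (Dupuis and Ellis (1997), Lemma 1.4.3) says that the relative entropy of $P$ with respect to a finite measure $\sigma$ on $\Omega$ is the supremum of $\int\log g\,dP-\log\int g\,d\sigma$ over positive continuous $g$. Extending such functions to small neighbourhoods of $\Omega$, we get

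$$L(\mu)=\inf_gL_g(\mu),\qquad L_g(\mu)=\log\int g\,d\sigma_\mu-\int\log(g/f)\,dP.\tag{3}$$

Here $g\ge0$ is continuous, compactly supported and positive on $\Omega$. By Lemma 2.1 c), $L$ is upper semicontinuous for weak convergence. Hence $\Lambda<\infty$, and the set $\mathcal U$ of maximizers is non-empty. The next proof shows that $\Lambda>-\infty$.

**Definition 2.1.** A *$\delta$-decomposition* of $P$ with constant $C_0$ consists of a probability $\nu\le C_0\tau$ on $T_1$ and jointly measurable probability densities $\ell_\theta$ with respect to $P$, for $\theta\in\operatorname{supp}\nu$, such that $\int\ell_\theta(x)\,\nu(d\theta)=1$ on $\Omega$ and

$$\ell_\theta(x)>0\quad\Longrightarrow\quad d(x,A(\theta))\le C_0\delta\ \text{ and }\ C_0^{-1}\le\delta^c\ell_\theta(x)\le C_0 .$$

We associate with it the bounded functions

$$I(\theta)=\int\ell_\theta\log(\delta^c\ell_\theta)\,dP,\qquad D(\theta)=\delta^{-r}\int d(x,A(\theta))^r\,\ell_\theta\,dP .$$

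The following construction is a version of the test channel of Shannon (1959).

**Proposition 2.1.** *For every $\varepsilon>0$ there is $C_0$ such that, for all small $\delta$, some $\delta$-decomposition with constant $C_0$ satisfies*

$$\int I\,d\nu\le-\xi_0+\varepsilon,\qquad\int D\,d\nu\le\frac cr+\varepsilon .$$

*Proof.* We first regularize a maximizer of $L$. Let $T^\circ$ be the open set of parameters whose sets meet the interior of $\Omega$. For each $x\in\Omega$, take a set through $x$ as in A3 and translate it by a small random vector whose density is continuous and positive at 0. By compactness, a finite mixture $\mu_*$ of the resulting laws has compact support in $T^\circ$, and $\rho_{\mu_*}$ is continuous and positive on $\Omega$. In particular $\Lambda>-\infty$.

Parameters outside $T^\circ$ do not contribute to $L$. Restrict a maximizer to a large compact subset of $T^\circ$, multiply it by a number slightly less than 1, and assign the missing mass to $\mu_*$. By monotone convergence we obtain $\mu_0$ with $L(\mu_0)>\Lambda-\varepsilon/2$.

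Let $\phi$ be a standard mollifier. As its support shrinks, $\phi*\sigma_{\mu_0}$ tends to $\rho_{\mu_0}$ almost everywhere and stays bounded away from zero on $\Omega$. By Fatou's lemma we can fix $\phi$ with $\int\log(\phi*\sigma_{\mu_0})\,dP>\Lambda-\varepsilon/2$. Next approximate $\mu_0$ weakly by a finite mixture $\mu_1$ of normalized restrictions of $\tau$ to small balls. Then $\rho=\phi*\sigma_{\mu_1}$ is uniformly close to $\phi*\sigma_{\mu_0}$ on $\Omega$. Thus we may assume that $\rho>0$ on $\Omega$ and

$$\int\log\rho\,dP>\Lambda-\varepsilon/2 .$$

Let $\mu$ be the law of $\theta+y$, where $\theta\sim\mu_1$ and $y\sim\phi$ are independent. By A3, $\mu\le C\tau$. If the supports above are small enough, $\mu$ has compact support in $T^\circ$.

Put $\kappa(t)=e^{-t^r}1_{\{t\le M\}}$ and $\kappa_\delta(x,\theta)=\delta^{-c}\kappa(d(x,A(\theta))/\delta)$. Lemma 2.1 c) gives, uniformly on $\Omega$,

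$$\rho_\delta(x):=\int\kappa_\delta(x,\theta)\,\mu(d\theta)=\iint\phi(x-y)\,\kappa_\delta(y,\theta)\,dy\,\mu_1(d\theta)\to z(\kappa)\rho(x).$$

Define

$$w(\theta)=\int\frac{\kappa_\delta(x,\theta)}{\rho_\delta(x)}\,P(dx),\qquad \nu=w\mu,\qquad \ell_\theta(x)=\frac{\kappa_\delta(x,\theta)}{\rho_\delta(x)\,w(\theta)} .$$

On $\operatorname{supp}\mu$ we have $w\asymp1$. The upper bound follows from A4, and the lower bound from Lemma 2.1 c) with $g(x)=d(x,\mathbb R^{m+c}\setminus\Omega)$. So $(\nu,\ell)$ is a $\delta$-decomposition with a constant independent of $\delta$.

The same limit with the kernel $t^r\kappa(t)$ shows that $\int D\,d\nu\to z(\kappa)^{-1}\int|y|^r\kappa(|y|)\,dy$. As $M\to\infty$, this number tends to $c/r$ and $z(\kappa)\to z$. Finally, $\int\log w\,d\nu\ge0$ by Jensen's inequality, so

$$\int I\,d\nu\le-\int D\,d\nu-\int\log\rho_\delta\,dP .$$

Both assertions follow by fixing a large $M$ and letting $\delta\to0$. □

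## 3. Lower bounds for the empirical loss

Write $\mu_{\theta(k)}$ for the empirical distribution of $\theta_1,\dots,\theta_k$. For $t>0$ put $\kappa_t(u)=\exp(-(u-t)_+^r)$. By A2, for small $\delta$ there is a net in $T_1$ with at most $C_t\delta^{-p}$ elements, such that each $\theta\in T_1$ has a net point $\theta'$ with $\varrho(\theta,\theta')\le t\delta$ and

$$\exp\big(-d(x,A(\theta))^r/\delta^r\big)\le\kappa_t\big(d(x,A(\theta'))/\delta\big),\qquad x\in\Omega.\tag{4}$$

**Lemma 3.1.** *Let $s\ge\sqrt{\log k}$. Fix $\xi,\lambda\in\mathbb R$ and $\varepsilon>0$, and define $\delta$ by $k\delta^c=e^{-h-\xi}$. Let $\mathcal M$ be a weakly closed set of probabilities on $T_1$ on which $L<\lambda$. Then whp every $\theta(k)$ with $\mu_{\theta(k)}\in\mathcal M$ satisfies*

$$W\big(A(\theta(k)),P_n\big)\ge\delta^r\Big(\xi-\log z-\lambda-\frac{ph}{cs}-\varepsilon\Big).$$

*Proof.* By (3) and compactness, finitely many of the open sets $\{L_g<\lambda\}$ cover $\mathcal M$. It suffices to treat the tuples with $L_g(\mu_{\theta(k)})<\lambda$ for one fixed $g$.

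Choose $t$ so that $\log z(\kappa_t)<\log z+\varepsilon/2$. For a multiset $\{\theta_1',\dots,\theta_k'\}$ of net points put

$$Y(x)=\frac{g(x)}{f(x)}\sum_{j=1}^k\kappa_t\big(d(x,A(\theta_j'))/\delta\big).$$

There are at most $(C/(k\delta^p))^k$ such multisets, and $-\log(k\delta^p)=hs+(p/c)(h+\xi)$. Apply Markov's inequality to $\prod_iY(X_i)$ and take a union bound. With probability at least $1-e^{-k}$, all multisets satisfy

$$\frac1n\sum_i\log Y(X_i)\le\log\int Y\,dP+h+\frac{ph}{cs}+o(1).\tag{5}$$

Now use the multiset associated with $\theta(k)$. By (4) and the law of large numbers for the fixed function $\log(g/f)$, the left side of (5) is whp at least

$$\int\log(g/f)\,dP-\delta^{-r}\,W\big(A(\theta(k)),P_n\big)-o(1).$$

Lemma 2.1 c) and the inequality $L_g(\mu_{\theta(k)})<\lambda$ give, uniformly in these tuples,

$$\log\int Y\,dP\le-h-\xi+\log z(\kappa_t)+\lambda+\int\log(g/f)\,dP+o(1).$$

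Substitution in (5) proves the lemma. □

For smaller $s$ it matters that each set receives an integer number of points.

**Lemma 3.2.** *Fix $\varepsilon>0$. Suppose that $s\le\sqrt{\log k}$, $q=\lceil s\rceil>p/c$ and $s\ge q-1+\varepsilon$. Then whp $W_k(P_n)\ge C^{-1}\delta_q^r$.*

*Proof.* Let $b>0$ be a small constant. Call a set of $j\ge q$ sample points *tight* if its total loss with respect to some single $A(\theta)$ is at most $j(b\delta_j)^r$. Use (4) with $t=1$ and $\delta=b\delta_j$, together with Markov's inequality. This shows that a given $j$-set is tight with probability at most $C^j(b\delta_j)^{cj-p}$.

We have $\binom nj\le(ek)^j$ and $k^j\delta_j^{cj-p}=k$. Hence, for small $b$,

$$\sum_{S}e^{\#S}\Pr(S\text{ is tight})\le k\sum_{j>p/c}C^jb^{cj-p}\le\frac{\varepsilon k}4 .$$

Let $Y$ be the largest total size of a family of disjoint tight sets. Events concerning disjoint sets are independent. Summing over all families therefore gives $\mathbb Ee^Y\le e^{\varepsilon k/4}$, and so $Y\le\varepsilon k/2$ whp.

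Partition the sample according to the nearest of $k$ optimal sets, into groups of sizes $n_1,\dots,n_k$. Then $\sum_l(n_l-q+1)_+\ge\varepsilon k$. Whp the groups that are not tight contribute at least $\varepsilon k/2$ to this sum.

For $j\ge q$ we have $\psi(q)-\psi(j)\ge(j-q)/(Cjq)$. Since $q^2\le C\log k$,

$$j\,(\delta_j/\delta_q)^r\ge j+\frac{(j-q)\log k}{Cq}\ge\frac{q\,(j-q+1)}C .$$

Summing over the groups of size at least $q$ that are not tight gives $nW_k(P_n)\ge qk\,\delta_q^r/C$. Finally, $qk\ge n$. □

## 4. Partitioning a sample into aligned groups

We compare the sample with a model in which aligned groups have been planted. The second moment of the likelihood ratio is bounded by a mean of permanents, so we begin with a permanent inequality. It is a form of the extension of Bregman's theorem to nonnegative matrices, cf. Soules (2003).

For $v\in[0,\infty)^N$, let $\bar v$ be the mean of its entries, let $t(y)=\#\{i:v_i>y\}$, and put

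$$R(v)=\frac1N\int_0^{\max v}\big(t(y)+2+\log t(y)\big)\,dy .$$

**Lemma 4.1.** *A nonnegative $N\times N$ matrix with rows $v^1,\dots,v^N$ has permanent at most $N!\prod_iR(v^i)$. Moreover,*

a) *$R(v)\le\bar v+N^{-1}(2+\log N)\max v$;*

b) *if each value in $v$ occurs at least $q$ times, then $R(v)\le\big(1+(2+\log q)/q\big)\,\bar v$.*

*Proof.* Bregman (1973) proved that a zero-one matrix with positive row sums $t_i$ has permanent at most $\prod_i(t_i!)^{1/t_i}$. Write each row as $\int_0^\infty1_{\{v>y\}}\,dy$ and use multilinearity. It remains to note that $N!\ge(N/e)^N$, and that $t!\le e\sqrt t\,(t/e)^t$ implies $e\,(t!)^{1/t}\le t+2+\log t$. Parts a) and b) follow from $\int t(y)\,dy=N\bar v$ and the fact that $(2+\log t)/t$ decreases for $t\ge1$. □

Put $q_0=\lfloor p/\eta\rfloor+1$. Consider a $\delta$-decomposition with constant $C_0$, and a partition of $\operatorname{supp}\nu$ into at most $C_0$ Borel sets $V_a$, called *types*. Let $w_a=\nu(V_a)$. To each type attach an integer $q_a$ and positive numbers $U_a,D_a$. For $\theta\in V_a$ define

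$$G(\theta)=\Big\{x\in\Omega^{q_a}:\ \prod_i\ell_\theta(x_i)\le U_a^{q_a},\quad\sum_id(x_i,A(\theta))^r\le q_aD_a\Big\}.$$

With $q_*=\min_aq_a$ and $q^*=\max_aq_a$, put

$$\chi=\frac{q^*}s\Big(1+\frac{2+\log q_*}{q_*}\Big).$$

All these objects, except $C_0$, may depend on $n$.

**Proposition 4.1.** *Fix $C_0$ and $\varepsilon>0$. There are positive constants $\beta,\zeta,C$ with the following property. Suppose that $s\le\beta\log k$ and $\delta_{q_0}\le\delta\le k^{-1/c}$. Suppose also that, for some $\alpha=\alpha_n\le1/2$ and every type $a$:*

(i) *$q_a\ge q_0$, $\ s/2\le q_a\le2s$ and $U_a\le C_0\delta^{-c}$;*

(ii) *$(\ell_\theta P)^{\otimes q_a}(G(\theta))\ge1-\alpha$ for all $\theta\in V_a$;*

(iii) *$k\delta^p\,(e^\varepsilon\chi U_a/k)^{q_a}\le\alpha$.*

*Then whp $W_{k'}(P_n)\le\sum_aw_aD_a$ for all*

$$k'\ge n\sum_a\frac{w_a}{q_a}+Ck\sqrt{s\,(\alpha+k^{-\zeta/2})}.\tag{6}$$

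*Proof.* **Step 1: random parameters.** Take $J_a=\lfloor w_an/q_a\rfloor$ independent parameters from $\nu(\cdot\mid V_a)$ for each $a$. List them as $\boldsymbol\theta=(\theta_1,\dots,\theta_J)$, and let $n_j=q_a$ when $\theta_j$ has type $a$. Then $J\le2k$, and $N=\sum_jn_j$ satisfies $n-Cs\le N\le n$. If $\nu_j$ is the law of $\theta_j$, then

$$\sum_jn_j\nu_j\le n\nu,\qquad\sum_j\nu_j\le Ck\tau.\tag{7}$$

Define $u_0$ by $\delta^{-c}(\delta/u_0)^\eta=k^{1-\zeta}$. With $t=p/\eta$, the assumption $\delta\ge\delta_{q_0}$ gives

$$ku_0^p\le k^{\,1-t+\psi(q_0)(ct-p)+\zeta t}.$$

Since $1<p/c\le t<q_0$ and $\psi$ decreases, $\psi(q_0)(ct-p)<t-1$. We can therefore fix $\zeta\in(0,1)$ such that

$$ku_0^p\le k^{-\zeta}.\tag{8}$$

**Step 2: one row of the permanent.** Fix $\theta\in V_a$ and write $q=q_a$. Call $\theta_j$ *near* if $\varrho(\theta,\theta_j)\le u_0$, and *far* otherwise. Let $H$ be the number of near parameters. By (7), (8) and A2, $\mathbb EH\le Ck^{-\zeta}$.

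Define a function $g$ on $\Omega$ by $g=\ell_\theta$ if $H=0$, and $g=U_a1_{\{\ell_\theta>0\}}$ if $H>0$. In both cases

$$1_{G(\theta)}(x)\prod_{i=1}^q\ell_\theta(x_i)\le\prod_{i=1}^qg(x_i).\tag{9}$$

Put $v_j=\int g\,\ell_{\theta_j}\,dP$. Let $v(\theta,\boldsymbol\theta)\in\mathbb R^N$ be the vector in which $v_j$ is repeated $n_j$ times, and let $R=R(\theta,\boldsymbol\theta)$ be its value under the functional of Lemma 4.1. We claim that, if $\beta$ is small and $k$ is large,

$$\mathbb E\,R(\theta,\boldsymbol\theta)^q\le1+\alpha',\qquad\text{where }\alpha'=C\alpha+k^{-\zeta/2}.\tag{10}$$

We use the following elementary estimate. Let $S$ be a sum of independent variables with values in $[0,Ck^{-\zeta}]$, and let $\mathbb ES\le\lambda$, where $\lambda\ge1$. Then for $y\ge0$,

$$\mathbb E(S+y)^q\le\lambda^q\exp\big(qy+Cq^2k^{-\zeta}\big).\tag{11}$$

This follows from $x^q\le e^{q(x-1)}$, applied to $x=(S+y)/\lambda$, and from $e^x\le1+x+x^2$ on $[0,1]$.

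*The case $H=0$.* Put

$$S=\sum_{j\text{ far}}\frac{n_j}n\int\ell_\theta\,\ell_{\theta_j}\,dP .$$

By A5 and the choice of $u_0$, each integral in this sum is at most $Ck^{1-\zeta}$, so each term is at most $Ck^{-\zeta}$. By (7) and $\int\ell_{\theta'}\,\nu(d\theta')=1$, we have $\mathbb ES\le1$. When $H=0$, Lemma 4.1 a) gives $R\le(n/N)(S+Ck^{-\zeta}\log k)$. Hence, by (11),

$$\mathbb E[R^q;H=0]\le1+Ck^{-\zeta}\log^2k .\tag{12}$$

*The case $H>0$.* Put $b_j=\int_{\{\ell_\theta>0\}}\ell_{\theta_j}\,dP$. By A5,

$$b_j\le\min\big\{1,\ C(\delta/\varrho(\theta,\theta_j))^\eta\big\}.\tag{13}$$

Let

$$S'=\sum_{j\text{ far}}\frac{n_j}nU_ab_j,\qquad B=\sum_{j\text{ near}}b_j .$$

When $H>0$, Lemma 4.1 b) gives

$$R\le CS'+\frac nN\,\frac{\chi U_a}k\,B\le\max\Big\{CS',\ \frac{e^\varepsilon\chi U_a}k\,B\Big\},\tag{14}$$

where the last constant depends on $\varepsilon$.

The terms of $S'$ are at most $Ck^{-\zeta}$, and $\mathbb ES'\le U_aP(\ell_\theta>0)\le C$. If $\theta_j$ is near, it does not contribute to $S'$. Independence and (11) therefore give

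$$\mathbb E[(CS')^q;H>0]\le C^q\,\mathbb EH\le k^{-3\zeta/4}\tag{15}$$

for small $\beta$.

Next, $B^q\le H^q\sum_{j\text{ near}}b_j^q$. For small $\beta$ we have $\mathbb E(1+H)^q\le\mathbb E2^{qH}\le\exp(2^q\,\mathbb EH)\le2$. Using independence, $b_j^q\le b_j^{q_0}$, (7) and (13), we obtain

$$\mathbb EB^q\le2\sum_j\mathbb Eb_j^{q_0}\le Ck\int_{T_1}\min\big\{1,(\delta/\varrho(\theta,\theta'))^{\eta q_0}\big\}\,\tau(d\theta')\le Ck\delta^p.\tag{16}$$

The last inequality follows from A2 by summing over dyadic annuli, since $\eta q_0>p$. Now (12), (14)–(16) and (iii) prove (10).

**Step 3: the second moment.** Put

$$\Phi(\boldsymbol\theta)=\sum_{j=1}^J\int R(\theta,\boldsymbol\theta)^{n_j}\,\nu_j(d\theta),\qquad\mathcal G=\{\Phi\le J(1+2\alpha')\}.$$

By (10) and Markov's inequality, $\Pr(\mathcal G)\ge\alpha'/(1+2\alpha')\ge1/k$.

Split $\{1,\dots,N\}$ into blocks $S_j$ of sizes $n_j$. For $x\in\Omega^N$ define

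$$F(x)=\mathbb E\Big[1_{\mathcal G}(\boldsymbol\theta)\prod_{j}\Big(1_{G(\theta_j)}(x_{S_j})\prod_{i\in S_j}\ell_{\theta_j}(x_i)\Big)\Big],\qquad Z(x)=\frac1{N!}\sum_\pi F(x_\pi),$$

where $x_\pi$ is $x$ with its coordinates permuted by $\pi$. By (ii),

$$\int Z\,dP^N\ge k^{-1}(1-\alpha)^J .$$

We also have $\int Z^2\,dP^N=\frac1{N!}\sum_\pi\int F(x)F(x_\pi)\,dP^N$. Represent the second factor by $\boldsymbol\theta$ and the first by an independent copy $\boldsymbol\theta'$. In the second factor keep $1_{\mathcal G}(\boldsymbol\theta)$ and drop the other indicators. In the first factor drop $1_{\mathcal G}(\boldsymbol\theta')$ and apply (9) to each block, with $\theta=\theta_j'$.

For fixed $\boldsymbol\theta$ and $\boldsymbol\theta'$, the integral now factorizes over the coordinates. Its sum over $\pi$ is the permanent of the matrix that has $n_j$ rows equal to $v(\theta_j',\boldsymbol\theta)$ for each $j$. By Lemma 4.1, the independence of the $\theta_j'$ and the inequality between the geometric and arithmetic means,

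$$\int Z^2\,dP^N\le\mathbb E\Big[1_{\mathcal G}(\boldsymbol\theta)\prod_j\int R(\theta,\boldsymbol\theta)^{n_j}\,\nu_j(d\theta)\Big]\le(1+2\alpha')^J .$$

The Cauchy–Schwarz inequality yields

$$P^N(Z>0)\ge e^{-Ck\alpha'}.\tag{17}$$

If $Z(x)>0$, the coordinates of $x$ can be divided into $J$ groups, of which $J_a$ belong to sets $G(\theta)$ of type $a$. Thus $J$ sets fit $x$ with total loss at most $n\sum_aw_aD_a$.

**Step 4: concentration.** We combine (17) with a concentration inequality, following an idea of Frieze (1990). The Hamming distance $\Delta$ from $(X_1,\dots,X_N)$ to $\{Z>0\}$ changes by at most 1 when one coordinate changes. By McDiarmid (1989), each of its tails at distance $t$ from its mean is at most $e^{-2t^2/N}$. Consequently

$$P^N(Z>0)\,\Pr(\Delta\ge t)\le e^{-t^2/N}.$$

Since $k\alpha'\to\infty$, (17) shows that whp $\Delta\le Ck\sqrt{s\alpha'}$.

Use the $J$ sets that fit a nearest point of $\{Z>0\}$. Pass one additional set through each of the $\Delta$ exceptional sample points and through each of the $n-N$ unused ones. The total loss is at most $n\sum_aw_aD_a$, and the number of sets is at most the right side of (6). □

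## 5. Asymptotics of optimal approximations

### 5.1. The order of the optimal loss

**Theorem 5.1.** *Assume A1–A5 and fix $\varepsilon\in(0,1/2)$. Let $k\to\infty$ and $q=\lceil n/k\rceil>p/\eta$. Suppose that, for each $n$, either $n/k$ is at distance at least $\varepsilon$ from the integers, or $n/k\ge\sqrt{\log k}$. Then whp*

$$C^{-1}k^{-r(q-1)/(cq-p)}\le W_k(P_n)\le C\,k^{-r(q-1)/(cq-p)},$$

*where $C$ depends only on $\mathcal A$, $P$, $r$ and $\varepsilon$.*

*Proof.* If $s<\sqrt{\log k}$, the lower bound is Lemma 3.2. Otherwise $h/s\le\gamma$. We then apply Lemma 3.1 to the set of all probabilities on $T_1$, with $\lambda=\Lambda+1$ and a large constant $\xi$, and use (2).

For the upper bound, put $q'=q$ if $s<\sqrt{\log k}$, and $q'=q+1$ otherwise. Then $q'/2\le s\le q'-\varepsilon$ and $\delta_{q'}\asymp\delta_q$. Let $\delta=b\delta_{q'}$, where $b\ge1$ is a large constant. Take a $\delta$-decomposition from Proposition 2.1, with a single type and

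$$q_1=q',\qquad U_1=C_0\delta^{-c},\qquad D_1=(C_0\delta)^r .$$

The probability in (ii) equals 1. The left side of (iii) is at most $C^{q'}b^{\,p-cq'}$. Since $cq'-p\ge(c-p/q_0)\,q'$, we may take $\alpha=t^{q'}$, where $t\to0$ as $b\to\infty$. Fix $b$ so large that, for all large $k$ and all $q'\le\log k$, the last term of (6) is at most $\varepsilon k/q'$. As $n/q'\le k-\varepsilon k/q'$, condition (6) then holds for $k'=k$.

The remaining hypotheses of Proposition 4.1 hold if $q'\le\beta'\log k$, for a small constant $\beta'$. In that case $W_k(P_n)\le C\delta_q^r$ whp. If $q'>\beta'\log k$, then $\delta_q\asymp k^{-1/c}$, and Lemma 2.1 a) suffices. □

### 5.2. The exact constant and the convergence of optimal parameters

**Theorem 5.2.** *Assume A1–A5. Let $k\to\infty$, and suppose that*

$$\frac n{k\sqrt{\log k}}\to\infty,\qquad\frac n{k\log k}\to0 .$$

a) *The ratio of the two sides of (1) tends to 1 in probability.*

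b) *Let $\varepsilon_n\downarrow0$. Uniformly over all $\theta(k)\in T_1^k$ with $W(A(\theta(k)),P_n)\le(1+\varepsilon_n)W_k(P_n)$, the Prokhorov distance from $\mu_{\theta(k)}$ to the set $\mathcal U$ of maximizers of $L$ tends to 0 in probability.*

*Proof.* The hypotheses mean that $h\to\infty$ and $h/s\to0$. The right side of (1) equals $(c/r)\delta_*^r$, where $k\delta_*^c=e^{-h-\xi_0}$. Lemma 3.1, with $\xi=\xi_0$ and $\lambda$ slightly larger than $\Lambda$, gives the lower bound in a).

For the upper bound, fix a small $\varepsilon>0$. Put $\xi=\xi_0-7\varepsilon$, and define $\delta$ by $k\delta^c=e^{-h-\xi}$. Then $\delta_{q_0}\le\delta\le k^{-1/c}$ for large $k$. Take the decomposition of Proposition 2.1. Divide $\operatorname{supp}\nu$ into a bounded number of types, on each of which $I$ and $D$ vary by at most $\varepsilon$. Their suprema $I_a$ and $D_a'$ on $V_a$ satisfy

$$\sum_aw_aI_a\le-\xi_0+2\varepsilon,\qquad\sum_aw_aD_a'\le\frac cr+2\varepsilon .$$

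Choose

$$U_a=\delta^{-c}e^{I_a+\varepsilon},\qquad D_a=(D_a'+\varepsilon)\,\delta^r,\qquad q_a=\Big\lfloor\frac{hs}{h+\xi+I_a+4\varepsilon}\Big\rfloor .$$

Thus types along which alignments are less likely receive slightly smaller groups.

Since $q_a/s\to1$, we have $\chi\to1$, and (i) holds after enlarging $C_0$. Under $\ell_\theta P$, both $\log(\delta^c\ell_\theta)$ and $d(\cdot,A(\theta))/\delta$ are bounded. Hoeffding's inequality therefore gives (ii) with $\alpha=e^{-s/C}$. Also $k\delta^p\le k^{-\gamma}=e^{-hs}$, so for large $k$ the left side of (iii) is at most

$$\exp\big(-hs+q_a(h+\xi+I_a+3\varepsilon)\big)\le e^{-\varepsilon q_a}.$$

Hence (iii) holds with an $\alpha$ of the same form.

The last term of (6) is $o(k/s)$. The first term is at most

$$k\Big(1+\frac{\xi+\sum_aw_aI_a+4\varepsilon}h+O(1/s)\Big)\le k\Big(1-\frac\varepsilon h+O(1/s)\Big).$$

Since $h=o(s)$, condition (6) holds for $k'=k$. By Proposition 4.1, whp

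$$W_k(P_n)\le\Big(\frac cr+3\varepsilon\Big)e^{7\varepsilon r/c}\,\delta_*^r .$$

As $\varepsilon$ is arbitrary, a) follows.

For b), let $\mathcal M$ consist of the probabilities at distance at least $t>0$ from $\mathcal U$. This set is compact and $L$ is upper semicontinuous, so $L<\lambda$ on $\mathcal M$ for some $\lambda<\Lambda$. By Lemma 3.1 with $\xi=\xi_0$, whp every tuple with $\mu_{\theta(k)}\in\mathcal M$ has loss at least $\big(c/r+(\Lambda-\lambda)/2\big)\delta_*^r$. By a), this whp exceeds $(1+\varepsilon_n)W_k(P_n)$. □

**Example.** Consider flats of dimension $m\ge2$, and let $P$ be spherically symmetric on the unit ball and satisfy A1. The uniform distribution $\mu^*$ on flats through the origin has

$$\rho^*(x)=\frac{m\,\omega_m}{(m+c)\,\omega_{m+c}}\,|x|^{-c}.$$

The integral of the radial function $g=f/\rho^*$ over a flat at distance $b\le1$ from the origin is

$$m\omega_m\int_b^1g(t)\,(t^2-b^2)^{(m-2)/2}\,t\,dt .$$

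It equals 1 for $b=0$ and is smaller for $b>0$. By Jensen's inequality, $L(\mu)-L(\mu^*)\le\log\int g\,d\sigma_\mu\le0$. So $\Lambda=L(\mu^*)$, and every maximizer is concentrated on flats through the origin.

For least squares planes and the uniform distribution on the unit ball of $\mathbb R^3$, this gives $\Lambda=\frac13-\log2$. In the range of Theorem 5.2,

$$W_k(P_n)\sim\frac2{\pi e^{5/3}}\,k^{-2-4k/n},$$

and whp all but $o(k)$ of the optimal planes pass within $o(1)$ of the centre.

### 5.3. The threshold for consistency

**Theorem 5.3.** *Assume A2–A5, and let $k=k_n\to\infty$. The convergence*

$$W_k(P_n)/W_k(P)\to1\quad\text{in probability}$$

*holds for every $P$ satisfying A1 if and only if $k\log k=o(n)$.*

*Proof.* Suppose that $k\log k=o(n)$. Fix a small $\varepsilon>0$, and put $l=\lfloor\varepsilon k\rfloor$ and $\delta=k^{-1/c}$. By Lemma 2.1 a), $l$ tubes of radius $M\delta$ cover $\Omega$, where $M=M(\varepsilon)$. Let $\widetilde W_j$ be the optimal loss of $j$ sets for the discrepancy $\min(d,M\delta)^r$. For every probability $Q$ on $\Omega$,

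$$W_{j+l}(Q)\le\widetilde W_j(Q)\le W_j(Q).$$

For $j\le k$, the truncated loss-functions divided by $\delta^r$ are uniformly bounded. By A2 they have uniform nets of any fixed accuracy with $e^{O(k\log k)}$ elements. Hoeffding's inequality and a union bound give $\widetilde W_j(P_n)-\widetilde W_j(P)=o(\delta^r)$ in probability. Taking $j=k$ and $j=k-l$, we get whp

$$W_{k+l}(P)-o(\delta^r)\le W_k(P_n)\le W_{k-l}(P)+o(\delta^r).$$

By Lemmas 2.1 b) and 2.2, both bounds are $(1+O(\varepsilon))\,W_k(P)$. This proves sufficiency.

Conversely, suppose that $n\le Mk\log k$ along a subsequence. Let $P'$ be uniform on a ball of radius $u$ in $\Omega$, let $P''$ be uniform on $\Omega$, and put $P=(1-t)P'+tP''$. This distribution satisfies A1. The constants below do not depend on $t$ or $u$. By Lemma 2.1 b),

$$W_k(P)\ge t\,W_k(P'')\ge C^{-1}t\,k^{-r/c}.$$

Put $k'=\lfloor k/2\rfloor$. By Lemma 2.1 a), $k'$ sets bring every point of the small ball within distance $Cuk^{-1/c}$ of their union. The sample points drawn from $P''$ may be regarded as the first $n''$ terms of an independent sequence with law $P''$, where $n''$ is binomial with parameters $n$ and $t$. Whp $n''\le n_1:=\lceil2tMk\log k\rceil$.

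Fit another $k'$ sets optimally to the first $n_1$ terms, symmetrically in these terms. By Theorem 5.1 and (2), their mean loss is whp at most $Ce^{-1/(Ct)}k^{-r/c}$. By exchangeability and Markov's inequality, with probability at least $1/2-o(1)$ the total loss of the first $n''$ terms is at most $2tn$ times this bound. On that event,

$$W_k(P_n)\le C\big(u^r+te^{-1/(Ct)}\big)k^{-r/c}.$$

Choose first $t$ and then $u$ so small that the right side is at most $W_k(P)/2$. For this $P$ the ratio does not converge to 1 in probability. □
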